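# A Short Proof for Hamming Norm Sketches (How to Count to Two)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cormode, Datar, Indyk, and Muthukrishnan showed that the number of nonzero entries of a vector, under insertions and deletions, can be estimated within a factor $1\pm\epsilon$ with probability $1-\delta$ from a linear sketch of $m=O(\epsilon^{-2}\log 1/\delta)$ counters, using $O(m)$ counter operations per update and per query. We give a short, self-contained proof of this guarantee, using a different sketch. As in their work, the vector has $n$ integer entries of absolute value at most a known bound $U$. The rank of a $2\times2$ matrix counts up to two items correctly, and a telescoping sum of such ranks is an exactly unbiased estimate with constant relative variance. The hash functions are quadratic polynomials, and each counter is an integer of $O(\log n\,\log(nU))$ bits.

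**Index Terms**—Data stream analysis, Hamming norm, linear sketches, unbiased estimation.

## 1 Introduction

Many data streams describe a vector that is too large to store. A router's traffic counts, for example, form a vector $\boldsymbol a=(a_1,\dots,a_n)$ indexed by address, and each record $(i,d)$ in the stream adds $d$ to $a_i$. The *Hamming norm* $|\boldsymbol a|_H=|\{i: a_i\ne0\}|$ counts the distinct items present. For two streams, $|\boldsymbol a-\boldsymbol b|_H$ counts the items on which they disagree.

The main theorem of Cormode, Datar, Indyk, and Muthukrishnan [6, Theorem 4] says that $O(\epsilon^{-2}\log1/\delta)$ random linear combinations of the $a_i$ suffice to approximate this norm. Their weights come from stable distributions. We prove the same guarantees for weights chosen to make the proof easy; we do not reanalyze their particular algorithm. This note offers the following.

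1. An exactly unbiased estimator of $|\boldsymbol a|_H$, with variance $O(|\boldsymbol a|_H^2)$, read from six counters. As in [6], the entries are integers of either sign, with a known bound $|a_i|\le U$.
2. The full theorem as a consequence: length $m=O(\epsilon^{-2}\log1/\delta)$, worst-case $O(m)$ counter operations per update and per query, and sketches that can be added and subtracted.
3. Explicit storage bounds. Each counter has $O(\log n\,\log(nU))$ bits, and the hash functions take $O(m\log n)$ bits in total.

The analysis consists of a $2\times2$ determinant, a telescoping sum, and a union bound over triples, followed by the usual median of averages.

Section 2 explains the idea and Section 3 reviews earlier proofs. The proof occupies Sections 4 and 5, and Section 6 concludes.

## 2 Motivating the Construction

This section gives intuition only.

### 2.1 Living with Cancellation

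A standard way to count items is to sample them at rates $1,\frac12,\frac14,\dots$ and inspect a sample of convenient size. Signed entries can cancel, so a large sample may look small or empty. The usual proofs make this unlikely, and separately find the right sample to inspect.

We need neither step. Take a count that is right on tiny sets and may be wrong on the others. Each time a sample is halved, record the *correction*: the counts of the two halves, minus the count of the whole. Summed over the entire tree of halvings, the intermediate counts cancel, right or wrong. What remains is the total over the leaves, which is exact, minus the count at the root, which we know. One random path through the tree gives an unbiased estimate of this sum.

### 2.2 Why Count to Two

A correction at depth $\ell$ has weight $2^\ell$, and so squared weight $4^\ell$. Suppose there are $N$ items. If we can count only to one, a correction may occur whenever two items survive. This has probability about $N^2/4^\ell$, so every deep level may add $N^2$ to the variance. If we can count to two, a correction needs three survivors. This has probability about $N^3/8^\ell$, and the contributions decrease geometrically.

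## 3 Prior Work

### 3.1 Proofs for Hamming Norm Sketches

The proof in [6] approximates $|\boldsymbol a|_H$ by $\sum_i|a_i|^p$ with $p\approx\epsilon/\log U$ and applies Indyk's sketch [11]. It depends on $p$-stable distributions, their behavior near a numerically computed median, and, through [11], Nisan's pseudorandom generator [16].

Kane, Nelson, and Woodruff [12], [13] obtain better bit and time bounds than either [6] or this note. Their proof combines a separate constant-factor estimator, random projections over a finite field to prevent cancellation, and a balls-and-bins analysis under limited independence. Wang [20] gives a simple finite-field sketch, whose analysis assumes a random oracle, Poissonization, and a norm that is neither very small nor very large.

The classroom argument (see, e.g., [17]) tests whether random subsets of various densities meet the support. It is short when the subsets are fully random and the entries are nonnegative, but each assumption takes a further argument to remove. The very simple algorithm of [5] is for insertions only.

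The proof below needs no pseudorandom generator, preliminary estimate, fingerprint, sparse recovery routine, or calibration constant.

### 3.2 Sources of Our Techniques

The closest argument is that of Uznański [19, Lemma 3.1]. He estimates the size of a set, or of a symmetric difference, without bias by sampling nodes of a binary tree and testing whether both children have odd counts. He bounds the variance by counting pairs, and uses $O(\epsilon^{-2}\log^2n)$ samples. Our argument has the same outline. Using rank in place of parity handles arbitrary entries and replaces pairs by triples. Together with our rule for choosing the level, this removes the logarithms from the number of repetitions.

The other ingredients also have precedents. Geometric sampling is due to Flajolet and Martin [7], and polynomial hashing to Wegman and Carter [21]. We use the median of averages as Alon, Matias, and Szegedy [1] do. Ganguly [8] used the sums $\sum a_i$, $\sum ia_i$, $\sum i^2a_i$ to recognize singletons when entries are nonnegative. Weighting a random path in a tree goes back to Knuth [14], and Braverman and Ostrovsky [4] accumulate heavy-hitter corrections across sampling levels. Our corrections are antithetic multilevel differences in the sense of [2], [9], and evaluating one random term of a series is a standard Monte Carlo device [15], [18]. Packing several numbers into one integer is Kronecker substitution. We have not found the telescoping rank estimator itself in the literature.

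## 4 Preliminaries

### 4.1 Stream and Cost Model

The vector $\boldsymbol a\in\mathbb Z^n$, with $n\ge2$, starts at zero and receives integer updates $(i,d)$ in any order. The stream is fixed independently of the algorithm's random choices. We know an integer $U\ge1$ with $|a_i|\le U$ for all $i$. Throughout,
$$S=\{i:a_i\ne0\},\qquad N=|S|=|\boldsymbol a|_H .$$

As in [6], the *length* of a sketch is its number of counters, and an operation on a counter takes one step. We use integer arithmetic, comparisons, shifts, the position of the highest or lowest set bit, and coin tosses.

Length is meaningful only if counters are not too wide, since one huge integer could encode all of $\boldsymbol a$. We therefore bound their width too. No width is stated in [6], but the largest of $n$ independent $p$-stable weights is roughly $n^{1/p}$, a number of about $\epsilon^{-1}\log n\log U$ bits (see also [12, Section 1.2]). Our width $O(\log n\,\log(nU))$ does not depend on $\epsilon$. It is of no larger order when $U\ge n^{\epsilon}$, and can be larger for smaller $U$.

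### 4.2 Counting to Two

For $T\subseteq S$, define
$$W_i=\begin{pmatrix}1&i\\ i&i^2\end{pmatrix},\qquad M(T)=\sum_{i\in T}a_iW_i,\qquad \rho(T)=\operatorname{rank}M(T)\in\{0,1,2\}.$$

**Fact.** *If $|T|\le2$, then $\rho(T)=|T|$.*

**Proof.** The matrix $M(\emptyset)$ is zero, $M(\{i\})$ is nonzero and singular, and $\det M(\{i,j\})=a_ia_j(i-j)^2\ne0$. □

**Example.** On larger sets the rank can be badly wrong. For $\boldsymbol a=(1,-3,3,-1)$ we have $M(S)=0$, so four items look like none. If $S$ is split into two pairs, however, the correction $2+2-0$ restores all four.

## 5 The Hamming Norm Computation

We first express $N$ as the expectation of a sum of corrections. We then show that one random term of the sum is enough, and that this term can be read from six counters.

### 5.1 A Telescoping Sum

Fix a prime $q$ with $n<q\le2n$, and let $L$ be the integer with $q\le2^L<2q$. Choose independently and uniformly
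$$\alpha\in\{1,\dots,q-1\},\qquad \beta,\gamma\in\{0,\dots,q-1\},\qquad s\in\{0,\dots,2^L-1\},$$
and let $g(i)=(\alpha i^2+\beta i+\gamma)\bmod q$, an integer in $\{0,\dots,q-1\}$.

**Definition 1.** *The* level *$\operatorname{lev}(i)$ is the largest $\ell\le L$ with $g(i)\equiv s\pmod{2^\ell}$. Let*
$$T_\ell=\{i\in S:\operatorname{lev}(i)\ge\ell\},\qquad C_\ell=\{i\in S:\operatorname{lev}(i)=\ell\}.$$
*Thus $T_0=S$, and $T_\ell$ is the disjoint union of $T_{\ell+1}$ and $C_\ell$. For $0\le \ell\le L$, the* correction *at level $\ell$ is*
$$\Delta_\ell=\rho(T_{\ell+1})+\rho(C_\ell)-\rho(T_\ell).$$

Items of $T_L$ satisfy $g(i)=s$. A quadratic has at most two roots modulo $q$, so $|T_L|\le2$. Let $D\le L$ be the least level with $|T_D|\le2$. Since ranks lie in $\{0,1,2\}$, and by the Fact,
$$|\Delta_\ell|\le4\ \text{ for all }\ell,\qquad \Delta_\ell=0\ \text{ for }\ell\ge D. \tag{1}$$

**Theorem 1.** $\ \mathbb E\big[\rho(S)+\sum_{\ell<L}2^\ell\Delta_\ell\big]=N$.

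**Proof.** For $\ell<L$, flipping the bit of weight $2^\ell$ in $s$ exchanges $T_{\ell+1}$ and $C_\ell$. These two sets therefore have the same distribution, and
$$\mathbb E[2^\ell\Delta_\ell]=2^{\ell+1}\,\mathbb E\rho(T_{\ell+1})-2^\ell\,\mathbb E\rho(T_\ell).$$
The expectation in the theorem telescopes to $2^L\,\mathbb E\rho(T_L)$, which is $2^L\,\mathbb E|T_L|$ by the Fact. Each $i\in S$ has $g(i)=s$ with probability $2^{-L}$, so this equals $N$. □

**Theorem 2.** *If $N\ge1$, then $\mathbb E[4^D]\le20N^2$.*

**Proof.** Fix $s$ and $\ell\le L$. At most $2^{L-\ell}<2q/2^\ell$ numbers in $\{0,\dots,q-1\}$ are congruent to $s$ modulo $2^\ell$. The values of $g$ at three distinct items determine $(\alpha,\beta,\gamma)$. As $q\ge3$, three given items therefore all lie in $T_\ell$ with probability at most
$$\frac{(2q/2^\ell)^3}{(q-1)q^2}\le\frac{12}{8^\ell}.$$
There are at most $N^3/6$ triples, so $\Pr[D>\ell]=\Pr[|T_\ell|\ge3]\le2N^3/8^\ell$. Taking the integer $t$ with $N\le2^t<2N$, we get
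$$\mathbb E[4^D]\le4^t+\sum_{\ell\ge t}4^{\ell+1}\cdot\frac{2N^3}{8^\ell}=4^t+\frac{16N^3}{2^t}\le20N^2.\qquad\square$$

### 5.2 One Term Is Enough

Evaluating the whole sum would take about $\log n$ steps. To avoid this, we evaluate one term at random. Call level $\ell$ *visible* if $M(C_\ell)\ne0$. At any other level $M(T_\ell)=M(T_{\ell+1})$, and so $\Delta_\ell=0$.

**Definition 2.** *Toss a fair coin until it shows heads, and let $R$ be the number of tosses. If $\ell$ is the $R$th highest visible level, put*
$$X=\rho(S)+2^{R+\ell}\Delta_\ell .$$
*If fewer than $R$ levels are visible, put $X=\rho(S)$.*

**Theorem 3.** *$\mathbb E X=N$ and $\operatorname{Var}X\le1280N^2$.*

**Proof.** If $N=0$ then $X=0$, so let $N\ge1$. Condition on $g$ and $s$, and let $r(\ell)$ be the number of visible levels that are at least $\ell$. A visible level $\ell$ is chosen when $R=r(\ell)$, which has probability $2^{-r(\ell)}$. The conditional mean of $X$ is thus $\rho(S)+\sum_{\ell<L}2^\ell\Delta_\ell$, and Theorem 1 gives $\mathbb EX=N$.

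Since $|T_D|\le2$, at most two levels from $D$ upward are visible. Hence $r(\ell)\le2+D-\ell$ for $\ell<D$. By (1),
$$\mathbb E\big[(X-\rho(S))^2\mid g,s\big]=\sum_{\ell\text{ visible}}2^{r(\ell)}4^\ell\Delta_\ell^2\le\sum_{\ell<D}2^{2+D-\ell}\cdot4^\ell\cdot16\le64\cdot4^D .$$
As $\rho(S)$ is not random, Theorem 2 gives $\operatorname{Var}X\le64\cdot20N^2$. □

### 5.3 Creating and Reading the Sketch

Let $B$ be the least power of two that is at least $4n^3U$.

**Definition 3.** *The* basic sketch *consists of two symmetric $2\times2$ matrices, that is, six counters:*
$$Z=\sum_ia_iW_i=M(S),\qquad Y=\sum_ia_iB^{\operatorname{lev}(i)}W_i=\sum_{\ell=0}^LB^\ell M(C_\ell).$$

**Maintaining the sketch.** Both matrices are linear in $\boldsymbol a$. The level of $i$ is the number of trailing zero bits of $2^L+g(i)-s$, so an update takes $O(1)$ steps.

**Reading the sketch.** Write $\|Y\|$ for the largest absolute value of an entry of $Y$. If no level is visible, then $Y=0$. Otherwise let $\ell$ be the highest visible level. Since $\sum_i|a_i|i^2\le B/4$, the lower levels together contribute at most $B^\ell/4$ in absolute value to any entry of $Y$. As $M(C_\ell)$ is a nonzero integer matrix, $\frac34B^\ell\le\|Y\|\le\frac14B^{\ell+1}$. Therefore
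$$\ell=\lfloor\log_B(2\|Y\|)\rfloor,\qquad M(C_\ell)=\operatorname{round}(Y/B^\ell),$$
where each entry is rounded to the nearest integer.

Subtracting $B^\ell M(C_\ell)$ exposes the next visible level in the same way. When we reach the $R$th visible level $\ell$, the matrices removed earlier sum to $M(T_{\ell+1})$, and adding $M(C_\ell)$ gives $M(T_\ell)$. So $X$ is found in $O(R)$ steps, as shown in Fig. 1.

```
choose g and s;  Y = Z = 0
for each update (i, d) do
    Z = Z + d * W_i
    Y = Y + d * B^lev(i) * W_i

to answer a query (working on a copy of Y):
    draw R;  P = Q = 0
    repeat R times
        if Y = 0 then return rank(Z)
        P = P + Q
        l = floor(log_B(2 * ||Y||))
        Q = round(Y / B^l)
        Y = Y - B^l * Q
    return rank(Z) + 2^(R+l) * (rank(P) + rank(Q) - rank(P+Q))
```

Fig. 1. The basic sketch and its estimate $X$.

The main theorem now follows by repetition.

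**Theorem 4.** *Let $0<\epsilon<1$ and $0<\delta\le\frac12$. There is a random linear sketch $sk$ of length $m=O(\epsilon^{-2}\log1/\delta)$ with the following properties. For every $\boldsymbol a\in\mathbb Z^n$ with all $|a_i|\le U$, an estimate computed from $sk(\boldsymbol a)$ is within a factor $1\pm\epsilon$ of $|\boldsymbol a|_H$ with probability at least $1-\delta$. Processing an update and computing the estimate each take $O(m)$ steps in the worst case. Each counter has $O(\log n\,\log(nU))$ bits, and the random choices defining $sk$ occupy $O(m\log n)$ bits.*

**Proof.** Let $k=\lceil10240/\epsilon^2\rceil$, and let $G$ be the least odd integer that is at least $8\ln(1/\delta)$. Keep $G$ groups of $k$ basic sketches, all independent, so that $m=6kG$. At a query, each group first draws its $k$ values of $R$. If these need more than $16k$ tosses, it stops and reports $0$. Otherwise it reports the average of its $k$ values of $X$. We return the median of the reports.

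By Theorem 3 and Chebyshev's inequality, the average of $k$ independent copies of $X$ differs from $N$ by more than $\epsilon N$ with probability at most $1/8$. The number of tosses needed has mean $2k$, so by Markov's inequality a group stops with probability at most $1/8$. Each report is therefore within $\epsilon N$ of $N$ with probability at least $3/4$. By Hoeffding's inequality [10], half or more of the reports miss with probability at most $e^{-2G(1/4)^2}\le\delta$. Outside this event the median is within $\epsilon N$ of $N$.

An update takes $O(1)$ steps per basic sketch. A query takes $O(k)$ steps per group, plus $O(G)$ to select the median [3]. Every counter has absolute value at most $B^{L+1}/4$, and each basic sketch stores four random numbers of $O(\log n)$ bits. □

If entries may exceed $U$ between queries, keep the counters modulo $B^{L+1}$. Whenever the bound $U$ holds, the residue of least absolute value is the true counter.

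### 5.4 Sums and Differences of Streams

Linearity also gives Theorems 5 and 6 of [6].

**Theorem 5.** *Let streams $\boldsymbol a,\boldsymbol b,\dots$ be sketched with the same random choices. If the entries of $\boldsymbol c=\boldsymbol a\pm\boldsymbol b\pm\cdots$ have absolute value at most $U$, then the sketches give $|\boldsymbol c|_H$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$.*

**Proof.** Apply Theorem 4 to $sk(\boldsymbol c)=sk(\boldsymbol a)\pm sk(\boldsymbol b)\pm\cdots$. □

## 6 Concluding Remarks

The Hamming norm can be sketched by the same plan as the second moment in [1]: find an unbiased estimator, bound its variance using a low-degree hash function, and take a median of averages. Cancellation needs no separate treatment, because the errors it causes telescope. We have not optimized the constants or run experiments.

The time bounds do not depend on treating wide counters as single words. One can instead store the matrices $M(C_0),\dots,M(C_L)$ separately, with a bit mask of the visible levels. This takes $O(m\log n)$ words of $O(\log(nUm))$ bits, and updates and queries then take $O(m)$ ordinary word operations. The packing in Section 5.3 is also the only place where correctness uses integrality or the bound $U$: Theorems 1–3 hold for every real vector.
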